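\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Zop}{\mathcal{Z}}
\newcommand{\Uset}{\mathcal{U}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Causal Normal Form and Attainable Paths of Nonlinear Stochastic Systems at Regular Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which motions a causal controller can impose, path by path and with arbitrary accuracy, on a smooth input-affine It\^o system with unconstrained inputs. There may be any number of inputs and of Brownian motions, and the inputs may enter the diffusion. A finite algorithm, which alternates Lie brackets with a semidefinite test on the It\^o correction, produces an involutive distribution on an open dense set of regular points. We prove that a process evolving in this set is a limit of controlled trajectories, uniformly in probability, if and only if its component transverse to the distribution obeys the original equation up to a one-sided term of finite variation. The motion along the distribution is arbitrary. The distribution can be larger than the one generated by the Lie brackets of all the input vector fields. In a region where it is the whole space, a piecewise constant state feedback keeps the state in any prescribed tube, for all time, with probability one. For a scalar output we derive a causal relative degree. On an open dense set, and apart from one boundary case, it classifies the references that can be tracked locally by a tight family of trajectories. Two examples illustrate the theory.
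\end{abstract}

\section{Introduction}
Geometric control theory uses changes of coordinates to separate the part of a system that the input can assign from the part that it cannot. For stochastic differential equations this programme was first pursued by transforming the equation into a linear or triangular one in which the noise is still present \cite{Pan2001,Pan2002,Sladecek2002}. Path-wise control has a more demanding goal: the state, or an output, should follow a prescribed motion along the realisation of the noise that actually occurs.

Mellone and Scarciotti addressed this goal for linear systems in \cite{MS2021} and for nonlinear systems in \cite{MS2022}. In the latter work an idealistic law cancels the white noise by feeding it back, and a causal hybrid law recovers the idealistic trajectory in the limit of fast sampling. The construction is for one input and one Brownian motion. It assumes a noise decoupling condition, and it assumes that the input is absent from the diffusion. In \cite[Section V-C]{MS2022} the authors explain why their controller fails without the last assumption. This leaves open whether the obstacle lies in the controller or in the system. More generally, what can be obtained as a limit of causal controllers of any kind?

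Without noise this is a classical question. High-gain limits of linear systems are described by almost invariant subspaces \cite{Willems1981}. Large oscillating inputs produce motion along Lie brackets \cite{HaynesHermes1970,SussmannLiu1991}, and fast directions can be adjoined to a system or factored out of it \cite{JurdjevicKupka1985,AgrachevSarychev1987}. We borrow this idea of successive saturation. For diffusions, the theory of relaxed controls describes limits of trajectories when the inputs converge as Young measures; see \cite{ElKaroui1987} and, for a recent strong formulation, \cite{Kotlov2026}. Singular limits are treated in \cite{MottaSartori2010,Cohen2019}, where compactness comes from assumptions on a cost. These results do not cover the cancellation of a Brownian motion, which requires inputs whose integrals have unbounded variation.

In this paper we answer the question at the regular points of an arbitrary smooth input-affine It\^o system. The contributions are as follows. 1) We give a finite algorithm that computes a \emph{cancellable distribution} $\Delta^*$ and an associated normal form on an open dense set (Propositions~\ref{prop:generic} and~\ref{prop:normal}). 2) We characterise all limits of controlled trajectories, uniformly in probability, that evolve in this set (Theorem~\ref{thm:main}). This is the main result. It assumes no relative degree, no decoupling condition and no bound on the approximating inputs. 3) We deduce a necessary and sufficient matching condition for the cancellation of the noise (Corollary~\ref{cor:matching}). Where $\Delta^*$ is the whole space, a single state feedback achieves any prescribed positive accuracy, possibly shrinking in time, with probability one (Theorem~\ref{thm:tube}). 4) For a scalar output we classify local tracking by tight families of trajectories, at generic points and up to one boundary case (Theorem~\ref{thm:output}). In this sense we settle the case left open in \cite{MS2022} (Corollary~\ref{cor:siso}). When the output is actuated through $\Delta^*$, we also obtain almost sure exponential tracking for as long as the state remains in a given compact set near the point (Theorem~\ref{thm:exponential}).

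The role of an input in the diffusion turns out to depend on the other inputs. If it is the only input, passing to the limit adds no trajectories at all. If its noise can be cancelled by other inputs, its It\^o correction becomes a new actuator, which may cancel further noise. To our knowledge this recursion, and the proof that it exhausts the possibilities, are new. We make no claim at non-regular points, and we do not estimate the size of the inputs or study internal stability.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:normal} constructs the normal form and Section~\ref{sec:main} proves the main result. Sections~\ref{sec:feedback} and~\ref{sec:output} treat state feedback and output tracking. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes. Three technical lemmas are proved in the Appendix.

\textbf{Notation.} Smooth means $C^\infty$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\partial_x$ and $\partial_x^2$ denote the Jacobian and the Hessian. For a subspace $H\subset\R^p$, $\Pi_H$ is the orthogonal projection onto $H$, and $\mathbb{S}_+(H)$ is the cone of symmetric positive semidefinite $p\times p$ matrices with image in $H$. The word distribution is used in the sense of differential geometry. The filtered probability space satisfies the usual conditions and carries a $d$-dimensional Brownian motion $\W$. The filtration may be larger than that of $\W$.

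\section{Preliminaries}
\label{sec:prelim}
Consider the It\^o system
\begin{equation}
\label{eq:system}
dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sum_{j=1}^d\big(l_j(x_t)+m_j(x_t)u_t\big)d\W^j_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^p$ and smooth coefficients. Let $\sigma(x,u)$ be the matrix with columns $\sigma_j=l_j+m_ju$, and set
\[
\Gen^u\psi=\partial_x\psi\,(f+gu)+\frac12\sum_{j=1}^d\sigma_j^\top\partial_x^2\psi\,\sigma_j .
\]
A \emph{control} is a progressively measurable process with locally square-integrable paths. Its trajectory exists and is unique up to an explosion time.

Throughout, $[\rho,\tau]$ is an interval between stopping times $\rho\le\tau\le T$, where $T>0$ is a constant. When we say that a process takes values in a set on $[\rho,\tau]$, this is required only on the event $\{\rho<\tau\}$. We write $x^k\to X$ \emph{u.p.} (uniformly in probability) if $\sup_{[\rho,\tau]}|x^k-X|\to0$ in probability. The supremum is infinite if $x^k$ explodes.

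\begin{definition}
\label{def:attainable}
(Attainable Process) A continuous adapted process $X$ is \emph{attainable} on $[\rho,\tau]$ if there are controls whose trajectories $x^k$, started from $X_\rho$ at time $\rho$, converge to $X$ u.p.
\end{definition}

\begin{problem}
\label{problem}
(Causal Path-wise Control) Characterise the attainable processes of system~\eqref{eq:system}.
\end{problem}

\begin{remark}
The target $X$ may be random, as are the idealistic trajectories of \cite{MS2022}, whose internal dynamics is noisy. We ask for convergence uniformly in time, whereas \cite[Problem 2]{MS2022} asks for it at each fixed time. A control may use the whole past of $\W$, so our necessary conditions hold for every causal controller. For deterministic targets, samples of the state are enough (Lemma~\ref{lem:feedback}).
\end{remark}

By Lemma~\ref{lem:gronwall} in the Appendix, trajectories depend continuously, in probability, on the initial state and on the control. We use the following facts.
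\begin{itemize}
\item[(F1)] Each control in Definition~\ref{def:attainable} can be taken bounded, by truncation.
\item[(F2)] A process attainable on $[\rho,\rho']$ and on $[\rho',\tau]$ is attainable on $[\rho,\tau]$. Indeed, one chooses the second control first, and then makes the error at time $\rho'$ small enough.
\item[(F3)] A process attainable on intervals $[\rho,\tau_i]$ with $\Prob(\tau_i=\tau)\to1$ is attainable on $[\rho,\tau]$.
\item[(F4)] For a fixed control, the probability that the trajectory belongs to a given open set of paths is lower semicontinuous in the initial state.
\end{itemize}

\section{Cancellable Distribution and Causal Normal Form}
\label{sec:normal}
In this section we define an operation that enlarges an involutive distribution, and we describe the system in coordinates adapted to its fixed point.

Let $\Delta$ be a smooth involutive distribution of constant dimension $n-q$. A \emph{box} for $\Delta$ is an open set with coordinates $(v,z)\in\R^{n-q}\times\R^q$, $z=\phi(x)$, in which it is a product of open intervals and $\Delta=\ker\partial_x\phi$. Boxes exist by Frobenius' theorem. We identify a point of a box with its coordinates. It\^o's formula gives
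\begin{equation}
\label{eq:z}
dz_t=B(x_t,u_t)dt+S(x_t,u_t)d\W_t,
\end{equation}
where
\[
B(x,u)=\Gen^u\phi(x)=B_0(x)+B_1(x)u+Q(x)[uu^\top],\qquad
S(x,u)=\partial_x\phi\,\sigma(x,u)=S_0(x)+S_1(x)u .
\]
Here $S_1(x)$ is a linear map from $\R^p$ to $\R^{q\times d}$, and the $i$-th component of $Q(x)[M]$ is $\frac12\sum_j\tr(m_j^\top\partial_x^2\phi_i\,m_jM)$. Define
\[
K(x)=\ker S_1(x),\qquad
N(x)=\sum\big\{\im M:\ M\in\mathbb{S}_+(K(x)),\ Q(x)[M]=0\big\}.
\]
Inputs in $K$ inject no noise into $z$. Inputs in $N$, which we call \emph{neutral}, have in addition an It\^o correction that can be balanced by other inputs in $K$. The matrices in the definition of $N$ form a convex cone, so any one of maximal rank has image $N$. Finding it is a step of facial reduction in the sense of \cite{BorweinWolkowicz1981}.

Let $\mathcal Y$ be the family of smooth vector fields $Y$ on the box such that
\begin{equation}
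\label{eq:Y}
\partial_x\phi(x)\,Y(x)=\partial_uB(x,u_0)\,\kappa(x)
\end{equation}
for some constant $u_0\in\R^p$ and some smooth $\kappa$ with $\kappa(x)\in N(x)$. Then $\mathcal Y=-\mathcal Y$, and $\mathcal Y$ contains the sections of $\Delta$. Let $\Delta^+(x)$ be the value at $x$ of the Lie algebra generated by $\mathcal Y$.

These objects do not depend on $\phi$. Indeed, replacing $\phi$ by $\Theta\circ\phi$ multiplies $S$ and $B$ by $\partial_z\Theta$ and adds to $B$ a quadratic function of $S$. The latter is unchanged when an element of $K$ is added to $u$. Moreover, $\Delta^+(x)$ depends only on the data near $x$, because $\mathcal Y$ is closed under multiplication by smooth functions.

We call $\Delta$ \emph{regular} at $\bar x$ if, near $\bar x$,
\begin{itemize}
\item[(R1)] $K$ has constant dimension;
\item[(R2)] there is a smooth $M_0(x)\succeq0$ of constant rank with $\im M_0=N$ and $Q[M_0]=0$;
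\item[(R3)] $\Delta^+$ has constant dimension.
\end{itemize}
In this case $\Delta^+$ is smooth and involutive near $\bar x$, and the operation can be repeated.

\begin{definition}
(Cancellable Distribution) Set $\Delta_0=\{0\}$ and $\Delta_{i+1}=\Delta_i^+$. A point is \emph{regular} if $\Delta_0,\dots,\Delta_n$ are all regular at it. The set of regular points is denoted by $\mathcal R$. The \emph{cancellable distribution} is $\Delta^*=\Delta_n$.
\end{definition}

The dimensions of the $\Delta_i$ are nondecreasing and at most $n$, and the sequence is stationary once two consecutive terms agree. Hence $(\Delta^*)^+=\Delta^*$ on $\mathcal R$.

\begin{proposition}
\label{prop:generic}
The set $\mathcal R$ is open and dense in $\R^n$.
\end{proposition}
\begin{proof}
It is enough to show that a given $\Delta$ is regular on an open dense subset of each box. By the Tarski--Seidenberg theorem, the condition that $M$ has maximal rank in $\{M\in\mathbb S_+(\ker S_1):Q[M]=0\}$ is semialgebraic in $(S_1,Q,M)$. A semialgebraic family of nonempty sets has a semialgebraic selection \cite{vandenDries1998}. Lemma~\ref{lem:generic}, applied to this selection, to its rank and to the rank of $S_1$, gives (R1) and (R2) on an open dense set. There, $\dim\Delta^+$ is lower semicontinuous and takes finitely many values, so it is locally constant on an open dense subset.
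\end{proof}

The next result shows what happens when the algorithm stops. The neutral inputs disappear from~\eqref{eq:z}, and the remaining inputs cannot be large for long without expelling the state.

\begin{proposition}
\label{prop:normal}
(Causal Normal Form) Let $\bar x=(\bar v,\bar z)$ be a regular point in a box for $\Delta^*$, and set $E=K\cap N^\perp$. There are $\beta\in\R^q$, $\mu>0$ and $c>0$ such that, with $\psi=\beta^\top z+\mu|z-\bar z|^2$, the following hold for all $x$ near $\bar x$ and all $u\in\R^p$:
\begin{align}
&B(x,u+\kappa)=B(x,u),\quad S(x,u+\kappa)=S(x,u) &&\text{for all }\kappa\in N(x),\label{eq:nfa}\\
&\beta^\top Q(x)[M]\ge c\tr M &&\text{for all }M\in\mathbb S_+(E(x)),\label{eq:nfb}\\
&\Gen^u\psi(x)\ge c\,|\Pi_{N(x)^\perp}u|^2-c^{-1}.\label{eq:nfc}
\end{align}
\end{proposition}
\begin{proof}
By (R2) every element of $N(x)$ lies on a smooth section. Since $(\Delta^*)^+=\Delta^*$, the right-hand side of~\eqref{eq:Y} vanishes for every $u_0$ and $\kappa$. Together with $N\subset K$ this gives~\eqref{eq:nfa}.

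If $E(\bar x)=\{0\}$, take $\beta=0$. Otherwise consider the compact convex set $\{Q(\bar x)[M]:M\in\mathbb S_+(E(\bar x)),\ \tr M=1\}$. It does not contain zero, by the definition of $N$. Strict separation gives a $\beta$ that is positive on it, and~\eqref{eq:nfb} follows by continuity.

Now consider the quadratic form $\beta^\top Q(\bar x)[ww^\top]+\mu|S_1(\bar x)w|^2$ on the unit sphere of $N(\bar x)^\perp$. The second term vanishes only on $E(\bar x)$, where the first is positive. By compactness, the form is positive if $\mu$ is large. With $w=\Pi_{N(x)^\perp}u$, we have
\[
\Gen^u\psi(x)=\big(\beta+2\mu(z-\bar z)\big)^\top B(x,w)+\mu|S(x,w)|^2 .
\]
For $x$ near $\bar x$ this polynomial in $w$ has bounded coefficients, and its quadratic part is uniformly positive on $N(x)^\perp$. This gives~\eqref{eq:nfc}, after decreasing $c$.
\end{proof}

We call a box $U$ \emph{normal} if it is relatively compact in a box $U'$, with the same coordinates, whose closure is a compact subset of a region of regular points where (R1), (R2) and~\eqref{eq:nfa}--\eqref{eq:nfc} hold. In any coordinates adapted to $\Delta^*$, all sufficiently small boxes around a regular point are normal. If a trajectory takes values in $\overline{U'}$ on $[\rho,\tau]$, then It\^o's formula for $\psi$, localisation and~\eqref{eq:nfc} give
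\begin{equation}
\label{eq:energy}
\Ex\int_\rho^\tau|\Pi_{N(x_t)^\perp}u_t|^2dt\le \frac{2}{c}\sup_{U'}|\psi|+\frac{T}{c^2}.
\end{equation}
The bound does not depend on the control.

\section{Characterisation of the Attainable Processes}
\label{sec:main}
We now solve Problem~\ref{problem} on $\mathcal R$. Let $X=(V,Z)$ be a continuous adapted process with values, on $[\rho,\tau]$, in a box for an involutive distribution $\Delta$. For a control $w$, write
\[
\Zop[w]_t=Z_\rho+\int_\rho^tB(X_s,w_s)ds+\int_\rho^tS(X_s,w_s)d\W_s .
\]

\begin{definition}
(Generalised Trajectory) The process $X$ is a \emph{generalised trajectory} for $\Delta$ if
\begin{equation}
\label{eq:generalised}
Z_t=\Zop[w]_t+\int_\rho^tQ(X_s)[M_s]\,d\Lambda_s
\end{equation}
for a control $w$, a continuous adapted nondecreasing process $\Lambda$, and a bounded progressively measurable process $M$ with $M_s\in\mathbb S_+(K(X_s))$.
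\end{definition}

No condition is imposed on $V$, which need not be a semimartingale. For $\Delta=\Delta^*$, \eqref{eq:nfa} and~\eqref{eq:nfb} show that the cone $Q(x)[\mathbb S_+(K(x))]$ is closed and contains no line. The last term in~\eqref{eq:generalised} is then one-sided.

\begin{theorem}
\label{thm:main}
Let $X$ be a continuous adapted process on $[\rho,\tau]$.
\begin{enumerate}
\item If $X$ takes values in a normal box, then it is attainable if and only if it is a generalised trajectory for $\Delta^*$.
\item If $X$ takes values in $\mathcal R$, then it is attainable if and only if it is a generalised trajectory for $\Delta^*$ on every stochastic subinterval on which it takes values in a normal box.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:extremes}
There are two extreme cases. If all the $m_j$ vanish, $\Delta^*$ is generated by the Lie brackets of the columns of $g$, and $Q=0$. If instead $\bigcap_j\ker m_j(\bar x)=\{0\}$, then $\bar x$ is regular, $K=\{0\}$ and $\Delta^*=\{0\}$. In the second case every attainable process near $\bar x$ is an ordinary trajectory. Section~\ref{sec:examples} gives intermediate cases.
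\end{remark}

\subsection{Hybrid control law}
The controller of \cite{MS2022} alternates a flow with impulsive corrections along $g$. We keep this architecture and replace each impulse by a short manoeuvre.

A \emph{manoeuvre} is a bounded control, of deterministic duration, which is a non-anticipative functional of $\W$. It can be launched at any stopping time by using the subsequent increments of $\W$. Let $G$ be open and $x,x'\in G$. We write $x\rightsquigarrow_Gx'$ if, for every $\delta>0$, some manoeuvre of duration at most $\delta$ has the following property: with probability greater than $1-\delta$, the trajectory from $x$ stays in $G$ and ends at distance less than $\delta$ from $x'$. This relation is transitive. Indeed, by (F4) the second manoeuvre works from a ball around its initial point, and the first can be chosen to end in that ball.

We call $\Delta$ \emph{steerable} on an open set $O$ if $x\rightsquigarrow_Gx'$ whenever $G\subset O$ is open and $x,x'$ are joined in $G$ by a piecewise smooth path tangent to $\Delta$. By transitivity this is a local property.

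\begin{proposition}
\label{prop:hybrid}
Let $U$ be a box for $\Delta$ on which $\Delta$ is steerable and $K$ has constant dimension. Every generalised trajectory for $\Delta$ with values in $U$ is attainable.
\end{proposition}
\begin{proof}
Distances are measured in the coordinates $(v,z)$. By (F3) we may assume that $X$ takes values in a compact sub-box. Let $\Gamma\subset U$ be a compact sub-box containing its closed $\epsilon_0$-neighbourhood, for some $\epsilon_0>0$.

\emph{Step 1: removal of the singular term.} We construct bounded controls $u^k$ such that
\begin{equation}
\label{eq:step1}
\Zop[u^k]\to Z\ \text{u.p.},\qquad \int_\rho^\tau|u^k_t|^2dt\ \text{ is bounded in probability}.
\end{equation}
Let $P_t=\int_\rho^tM\,d\Lambda$, with $P_t=0$ for $t\le\rho$. For $\eta>0$ set
\[
M^\eta_t=\eta^{-1}\Pi_{K(X_t)}(P_t-P_{t-\eta})\Pi_{K(X_t)} .
\]
Then $\int_\rho^\tau\tr M^\eta dt\le\tr P_\tau$. By Fubini's theorem and the continuity of $X$ and $\Lambda$, as $\eta\to0$ the integral $\int_\rho^tQ(X)[M^\eta]ds$ converges to the last term of~\eqref{eq:generalised}, uniformly in $t$, almost surely.

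Let $\omega(t)=\sqrt2(\sin t,\sin 2t,\dots,\sin pt)^\top$, so that $\omega$ has mean zero and $\omega\omega^\top$ has mean $I$. Set $u_t=w_t+(M_t^\eta)^{1/2}\omega(\nu t)$. The added term lies in $K(X_t)$, so $S(X,u)=S(X,w)$. By the Riemann--Lebesgue lemma, as $\nu\to\infty$,
\[
\Zop[u]_t\to\Zop[w]_t+\int_\rho^tQ(X)[M^\eta]ds
\]
uniformly in $t$, almost surely. Also $\int|u|^2dt\le2\int|w|^2dt+4p\tr P_\tau$. A diagonal choice of $\eta$, $\nu$ and a truncation level gives~\eqref{eq:step1}.

\emph{Step 2: a finite set of manoeuvres.} Fix $\delta>0$. Given $(v,z),(v',z)\in\Gamma$, say that a manoeuvre started from $(v,z)$ \emph{fails} if the state reaches distance $\delta$ from the segment joining these points, or ends at distance at least $\delta$ from $(v',z)$. The segment is tangent to $\Delta$. Hence some manoeuvre of duration at most $\delta$ fails with probability less than $\delta$. By continuous dependence the same manoeuvre works for nearby triples $(v,v',z)$. By compactness finitely many manoeuvres suffice, and one of them can be assigned to each triple in a Borel way.

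\emph{Step 3: the controller.} Fix $k$. Let $J$ be a large integer, $\delta=J^{-2}$ and $t_i=\rho+iT/J$. At each $t_i$, $0\le i<J$, launch the manoeuvre assigned to $(v_{t_i},V_{t_i},z_{t_i})$. When it ends, apply $u^k$ until $t_{i+1}$. Let $\tau'$ be the first time at which $t=\tau$, or $|x_t-X_t|=\epsilon_0$, or a manoeuvre fails. The control is zero after $\tau'$. By the strong Markov property of $\W$, a failure occurs with probability at most $J\delta=1/J$.

Let $\chi_t$ equal $0$ during the manoeuvres and $1$ otherwise. On $[\rho,\tau']$,
\begin{equation}
\label{eq:small}
\int_\rho^t(1-\chi)ds\le\frac1J,\qquad\Big|\int_\rho^t(1-\chi)dz\Big|\le\frac1J .
\end{equation}
The drift and diffusion of $\int\chi\,dv$ are bounded independently of $J$. By the Burkholder--Davis--Gundy inequality with exponent four, its largest oscillation over the intervals $[t_i,t_{i+1}]\cap[\rho,\tau']$ tends to zero in probability as $J\to\infty$. The same is true of $V$, by continuity. Let $o_J$ be the sum of these two largest oscillations. Then $|v_t-V_t|\le\delta+o_J$ between manoeuvres, and therefore $|v_t-V_t|\le2(\delta+o_J)$ during them. Thus $v-V\to0$ u.p.\ on $[\rho,\tau']$.

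Define $R$ by
\[
z_t-Z_t=R_t+\int_\rho^t\chi\big[B(V,z,u^k)-B(V,Z,u^k)\big]ds+\int_\rho^t\chi\big[S(V,z,u^k)-S(V,Z,u^k)\big]d\W .
\]
Since $u^k$ is bounded, \eqref{eq:small} and $v-V\to0$ give $R-(\Zop[u^k]-Z)\to0$ u.p.\ as $J\to\infty$. By~\eqref{eq:step1} we can choose $J=J_k\to\infty$ so that $R$ and $v-V$ tend to zero u.p.\ as $k\to\infty$. On $\Gamma$, the Lipschitz constant of $B(\cdot,u)$ and the square of that of $S(\cdot,u)$ are at most $C(1+|u|^2)$. Hence~\eqref{eq:step1} and Lemma~\ref{lem:gronwall} give $z-Z\to0$ u.p.\ on $[\rho,\tau']$. It follows that $\Prob(\tau'<\tau)\to0$, and $X$ is attainable.
\end{proof}

\subsection{Steering along the cancellable distribution}
The manoeuvres are themselves built from the hybrid controller of the previous level.

\begin{proposition}
\label{prop:steer}
The distribution $\Delta^*$ is steerable on $\mathcal R$.
\end{proposition}
\begin{proof}
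The distribution $\Delta_0=\{0\}$ is steerable, by applying the zero control for a short time. It remains to show that if $\Delta$ is steerable on a box $U$ where (R1)--(R3) hold, then so is $\Delta^+$.

Let $Y\in\mathcal Y$ correspond to $u_0$ and $\kappa$ in~\eqref{eq:Y}, and let $\gamma:[0,s]\to G$ be an integral curve of $Y$ in an open set $G\subset U$. We claim that $\gamma(0)\rightsquigarrow_G\gamma(s)$. For this we may assume that $G$ is relatively compact in $U$. By (R2) there is a constant $C$ with $CM_0-\kappa\kappa^\top\in\mathbb S_+(K)$ on $\overline G$.

Work with the filtration of $\W$. For $\lambda>0$, let $X^\lambda$ start from $\gamma(0)$ and solve, in the coordinates $(v,z)$,
\[
dX^\lambda=\lambda Y(X^\lambda)dt+\big(0,\ B(X^\lambda,u_0)dt+S(X^\lambda,u_0)d\W\big),
\]
until time $s/\lambda$ or the exit from $G$. Set $w=u_0+\lambda\kappa$, $M=\lambda^2(CM_0-\kappa\kappa^\top)$ and $\Lambda_t=t$. Since $Q[M_0]=0$ and $\kappa\in K$,
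\[
B(x,w)+Q(x)[M]=B(x,u_0)+\lambda\,\partial_uB(x,u_0)\kappa,\qquad S(x,w)=S(x,u_0).
\]
Thus $X^\lambda$ is a generalised trajectory for $\Delta$. By Proposition~\ref{prop:hybrid} and (F1), it is approximated u.p.\ by trajectories of manoeuvres of duration $s/\lambda$. In the time variable $\lambda t$, the process $X^\lambda$ has drift $Y+O(\lambda^{-1})$ and diffusion $O(\lambda^{-1/2})$. By Lemma~\ref{lem:gronwall} it converges to $\gamma$ u.p.\ as $\lambda\to\infty$. This proves the claim.

Now let $x,x'$ be joined in an open set $G\subset U$ by a path tangent to $\Delta^+$. They lie in one leaf of $\Delta^+|_G$. This leaf is a connected manifold on which the symmetric family $\mathcal Y$ is bracket generating. By the Chow--Rashevskii theorem \cite{AgrachevSachkov2004}, $x$ and $x'$ are joined in the leaf by finitely many integral curves of elements of $\mathcal Y$. The claim and transitivity give $x\rightsquigarrow_Gx'$.
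\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Sufficiency.} In case 1) it follows from Propositions~\ref{prop:hybrid} and~\ref{prop:steer}. In case 2), cover $\mathcal R$ by a sequence of open sets $O_i$, each relatively compact in a normal box and each repeated infinitely often. Set $\rho_0=\rho$ and $\rho_i=\tau\wedge\inf\{t\ge\rho_{i-1}:X_t\notin O_i\}$. The process is attainable on each $[\rho_{i-1},\rho_i]$. Almost surely $\rho_i=\tau$ for large $i$. Otherwise, with $\rho_\infty=\lim\rho_i$, a late occurrence of a set containing $X_{\rho_\infty}$ would give $\rho_i>\rho_\infty$. We conclude by (F2) and (F3).

\emph{Necessity.} Let $X$ take values in a normal box $U$, and let trajectories $x^k$, with controls $u^k$, converge to $X$ u.p. We do not use the equality $x^k_\rho=X_\rho$, so the argument covers both cases. The use of convex combinations follows a standard method for sequences of stochastic integrals; see \cite{DelbaenSchachermayer1999}.

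\emph{Step 1: an energy bound.} Let $\tau_k$ be the minimum of $\tau$ and the first time $t\ge\rho$ at which $x_t^k\notin U'$. Then $\Prob(\tau_k<\tau)\to0$. Set $w^k=\Pi_{N(x^k)^\perp}u^k$ before $\tau_k$, and $w^k=0$ afterwards. By~\eqref{eq:energy}, $(w^k)$ is bounded in the Hilbert space $\mathbb H$ of progressively measurable processes with $\Ex\int_\rho^\tau|w|^2dt<\infty$. By~\eqref{eq:nfa}, we may replace $u^k$ with $w^k$ in~\eqref{eq:z} up to $\tau_k$. Since $x^k\to X$ u.p., the Lipschitz bounds on $B$ and $S$ used above give
\begin{equation}
\label{eq:Zk}
\Zop[w^k]\to Z\quad\text{u.p.}
\end{equation}

\emph{Step 2: convergence of the diffusion coefficients.} Let $D=\Zop[w^k]-\Zop[w^{k'}]$. By It\^o's formula,
\begin{equation}
\label{eq:qv}
\int_\rho^\tau|S_1(X)(w^k-w^{k'})|^2dt=|D_\tau|^2-2\int_\rho^\tau D^\top dD .
\end{equation}
As $k,k'\to\infty$ we have $D\to0$ u.p. The quadratic variation of $D$ and the total variation of its drift are bounded in expectation. Hence the right-hand side of~\eqref{eq:qv} tends to zero in probability. By (R1), $S_1$ is uniformly bounded below on $K^\perp$. Therefore $\Pi_{K(X)^\perp}w^k$ is Cauchy in $L^2(\rho,\tau)$ in probability.

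Pass to a subsequence along which this projection converges in $L^2(\rho,\tau)$ almost surely and $w^k$ converges weakly in $\mathbb H$ to some $w$. By Mazur's lemma, suitable convex combinations of the tails of $(w^k)$ converge to $w$ strongly. This identifies the limit of the projections, so
\[
\Pi_{K(X)^\perp}(w^k-w)\to0\quad\text{in }L^2(\rho,\tau),\ \text{almost surely}.
\]

\emph{Step 3: the defect of the drift.} Let $A=Z-\Zop[w]$ and $\kappa^k=\Pi_{E(X)}(w^k-w)$. We have
\[
B(X,w^k)-B(X,w)=\partial_uB(X,w)(w^k-w)+Q(X)[(w^k-w)(w^k-w)^\top].
\]
In the last term, the component of $w^k-w$ in $N$ has no effect, by~\eqref{eq:nfa}. The effect of the component in $K^\perp$ tends to zero in $L^1(\rho,\tau)$ in probability, by Steps 1 and 2. Also $\int S_1(X)(w^k-w)d\W\to0$ u.p. Thus~\eqref{eq:Zk} yields
\[
\int_\rho^t\partial_uB(X,w)(w^k-w)ds+\int_\rho^tQ(X)[\kappa^k(\kappa^k)^\top]ds\to A_t\quad\text{u.p.}
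\]
Pass to a subsequence for which this holds uniformly almost surely, and take Mazur's convex combinations of the tails of this subsequence. The combined first term tends to zero u.p., because $\partial_uB(X,w)$ is square-integrable. After a further extraction we obtain processes $M^k_s\in\mathbb S_+(E(X_s))$ such that, almost surely,
\begin{equation}
\label{eq:Ak}
A^k_t:=\int_\rho^tQ(X_s)[M^k_s]ds\to A_t\quad\text{uniformly in }t.
\end{equation}

\emph{Step 4: identification of the defect.} Set $\Lambda=\beta^\top A$, and extend $A$ and $\Lambda$ by zero before $\rho$. By~\eqref{eq:nfb} and~\eqref{eq:Ak}, for $\rho\le s<t\le\tau$,
\[
c\limsup_k\int_s^t\tr M^k\le\Lambda_t-\Lambda_s,\qquad|A_t-A_s|\le C(\Lambda_t-\Lambda_s).
\]
So $\Lambda$ is continuous, adapted and nondecreasing, and each path of $A$ is a Lipschitz function of $\Lambda$. By Lebesgue's differentiation theorem, the limit
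\[
a_t=\lim_{i\to\infty}\frac{A_t-A_{t-1/i}}{\Lambda_t-\Lambda_{t-1/i}}
\]
exists for $d\Lambda$-almost every $t$, and $A=\int a\,d\Lambda$. Since $Q$ and $\Pi_E$ are Lipschitz on $U$,
\[
\Big|A^k_t-A^k_s-Q(X_t)\Big[\Pi_{E(X_t)}\Big(\int_s^tM^k\Big)\Pi_{E(X_t)}\Big]\Big|\le C\sup_{[s,t]}|X-X_t|\int_s^t\tr M^k .
\]
Let $k\to\infty$, divide by $\Lambda_t-\Lambda_s$ and let $s=t-1/i\to t$. This shows that $a_t$ belongs to the compact set
\[
\{Q(X_t)[M]:\ M\in\mathbb S_+(E(X_t)),\ \tr M\le1/c\}.
\]
Let $M_t$ be the unique matrix of least norm that represents $a_t$ in this way, and set $M_t=0$ where $a_t$ is undefined. This matrix is a semialgebraic, hence Borel, function of $(Q(X_t),\Pi_{E(X_t)},a_t)$. Therefore $M$ is bounded and progressively measurable, and~\eqref{eq:generalised} holds. \hfill$\square$

\section{Noise Cancellation via State Feedback}
\label{sec:feedback}
We now consider deterministic targets. The first result says when the noise can be removed from the whole state.

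\begin{corollary}
\label{cor:matching}
Let $U$ be a normal box. From every point of $U$ some deterministic path of positive duration is attainable if and only if, for every $x\in U$, there is $u\in\R^p$ such that
\begin{equation}
\label{eq:matching}
l_j(x)+m_j(x)u\in\Delta^*(x),\qquad j=1,\dots,d.
\end{equation}
Every attainable deterministic path is attainable by sampled-data state feedback.
\end{corollary}
\begin{proof}
Condition~\eqref{eq:matching} reads $S(x,u)=0$. If it is solvable on $U$, its least-norm solution $w(x)$ is smooth by (R1). The solutions of $\dot v=0$, $\dot z=B(x,w(x))$ are then generalised trajectories. Conversely, let a deterministic path satisfy~\eqref{eq:generalised}. A deterministic semimartingale has finite variation \cite[Proposition I.4.28]{JacodShiryaev2003}, so $S(X_t,w_t)=0$ for almost every $t$. By (R1) the function $\min_u|S(x,u)|$ is continuous, so it vanishes at the initial point. The last statement is part 1) of Lemma~\ref{lem:feedback}.
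\end{proof}

When every direction is cancellable, errors can be corrected as they arise. No limit of controllers is then needed.

\begin{theorem}
\label{thm:tube}
For an open set $O\subset\mathcal R$ the following are equivalent.
\begin{enumerate}
\item $\Delta^*(x)=\R^n$ for all $x\in O$.
\item Every smooth deterministic path in $O$, on a compact time interval, is attainable.
\item Let $\gamma:\R_{\ge0}\to O$ and $\epsilon:\R_{\ge0}\to\R_{>0}$ be continuous, with $\{x:|x-\gamma(t)|<\epsilon(t)\}\subset O$ for all $t$, and let $|x_0-\gamma(0)|<\epsilon(0)$. Then there is a piecewise constant control, depending only on the past of the state, such that
\[
\Prob\big(|x_t-\gamma(t)|<\epsilon(t)\ \text{for all }t\ge0\big)=1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1) and let $G=\{(t,x):|x-\gamma(t)|<\epsilon(t)\}$. For $(s,x)\in G$, the path $\gamma(t)+(x-\gamma(s))\epsilon(t)/\epsilon(s)$, $t\in[s,s+2]$, has its graph in $G$. It is attainable by Theorem~\ref{thm:main}, since there are no coordinates $z$. Part 2) of Lemma~\ref{lem:feedback}, with $F=\R^n$, gives 3). Clearly 3) implies 2).

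If 1) fails, there is a normal box in $O$ with $q\ge1$. The function $\psi$ is not constant on it. For an attainable deterministic path $\gamma$ in this box, \eqref{eq:nfc} and bounded convergence, applied to the approximating trajectories stopped at the exit from $U'$, give $\psi(\gamma(t))\ge\psi(\gamma(0))-t/c$. A sufficiently fast smooth path violates this inequality, so 2) fails.
\end{proof}

\section{Causal Relative Degree and Output Tracking}
\label{sec:output}
Let $y_t=h(x_t)$ with $h:\R^n\to\R$ smooth. In this section the states are not required to converge. We only exclude peaking and unboundedly fast oscillation of the state, by a tightness condition.

\begin{definition}
\label{def:trackable}
(Trackable Reference) A smooth function $y_R:\R_{\ge0}\to\R$ is \emph{trackable from} $\bar x$ if there are trajectories $x^k$ starting from $\bar x$ and stopping times $0<\tau_k\le1$ such that the variables $1/\tau_k$ are bounded in probability, the laws of $x^k_{\cdot\wedge\tau_k}$ are tight in $C([0,1],\R^n)$, and $\sup_{t\le\tau_k}|h(x^k_t)-y_R(t)|\to0$ in probability.
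\end{definition}

As in deterministic inversion \cite{Hirschorn1979} and in \cite{MS2022}, we differentiate the output repeatedly. Start from $h_0=h$ and $\Uset_0(x)=\R^p$. At step $i=0,1,\dots$, stop at the first of the following conditions that holds.
\begin{itemize}
\item[(T1)] $\partial_xh_i$ lies in the span of $\partial_xh_0,\dots,\partial_xh_{i-1}$.
\item[(T2)] $\partial_xh_i$ does not annihilate $\Delta^*$. In this case set $I(x)=\R$.
\item[(T3)] The affine space $\Uset_{i+1}(x)=\{u\in\Uset_i(x):\partial_xh_i\,\sigma(x,u)=0\}$ is empty.
\item[(T4)] The function $u\mapsto\Gen^uh_i(x)$ is not constant on $\Uset_{i+1}(x)$. In this case let $I(x)$ be its range on that space, which is $\R$ or a closed half-line.
\end{itemize}
If none holds, let $h_{i+1}(x)$ be the constant value of $\Gen^uh_i(x)$ on $\Uset_{i+1}(x)$ and continue. Because of (T1), the procedure stops with $i\le n$.

A regular point is \emph{output-regular} if, near it, each test performed has a constant outcome, the linear equations defining each $\Uset_{i+1}$ have a coefficient matrix of constant rank, and $I(x)$ is either $\R$ throughout or a half-line with fixed direction and continuous endpoint. The least-norm element of each nonempty $\Uset_{i+1}$ is then smooth, and so are the functions $h_i$. By Lemma~\ref{lem:generic}, applied at each step, output-regular points form an open dense set.

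\begin{definition}
(Causal Relative Degree) The system has \emph{causal relative degree} $r$ at an output-regular point if the procedure stops at (T2) or (T4) in step $r-1$.
\end{definition}

\begin{theorem}
\label{thm:output}
Let $\bar x$ be output-regular.
\begin{enumerate}
\item If the procedure stops at (T3), no reference is trackable from $\bar x$.
\item If it stops at (T1), the trackable references form exactly one germ at $t=0$.
\item If the system has causal relative degree $r$, every trackable reference satisfies
\begin{equation}
\label{eq:jets}
y_R^{(i)}(0)=h_i(\bar x)\quad(0\le i<r),\qquad y_R^{(r)}(0)\in I(\bar x).
\end{equation}
Conversely, if~\eqref{eq:jets} holds and $y_R^{(r)}(0)$ is interior to $I(\bar x)$, then $y_R$ is trackable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $y_R$ be trackable. By tightness, we may replace $\tau_k$ by its minimum with a small constant and with the exit time from a small normal box around $\bar x$. Let $w^k=\Pi_{N(x^k)^\perp}u^k$, which satisfies~\eqref{eq:energy}, and let $e_j^k=h_j(x^k)-y_R^{(j)}$. We show by induction that, if step $i$ is reached, then $e^k_j\to0$ u.p.\ on $[0,\tau_k]$ for all $j\le i$. This holds for $i=0$. At $t=0$ it gives the equalities in~\eqref{eq:jets}.

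Suppose that (T1) and (T2) fail at step $i$. Then $h_0,\dots,h_i$ are functions of $z$. Their drifts and diffusions depend on $u^k$ only through $w^k$, and are bounded by $C(1+|w^k|^2)$ and $C(1+|w^k|)$, respectively. It\^o's formula for $(e^k_j)^2$ gives, as in~\eqref{eq:qv},
\begin{equation}
\label{eq:outqv}
\int_0^{\tau_k}\sum_{j\le i}|\partial_xh_j\,\sigma(x^k,w^k)|^2dt\to0\quad\text{in probability}.
\end{equation}
If (T3) holds, the constant rank condition bounds the integrand below by a positive constant. Then $\tau_k\to0$ in probability, a contradiction. This proves 1).

Otherwise let $\hat w^k$ be the projection of $w^k$ onto $\Uset_{i+1}(x^k)$. The integrand in~\eqref{eq:outqv} dominates a positive multiple of $|w^k-\hat w^k|^2$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, $\int_0^{\tau_k}|\Gen^{w^k}h_i-\Gen^{\hat w^k}h_i|dt\to0$ in probability. Since $e_i^k$ and its martingale part tend to zero u.p.,
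\begin{equation}
\label{eq:outdrift}
\int_0^t\big(\Gen^{\hat w^k}h_i(x^k)-y_R^{(i+1)}\big)ds\to0\quad\text{u.p.\ on }[0,\tau_k].
\end{equation}
Suppose that (T4) holds and $y_R^{(i+1)}(0)\notin I(\bar x)$. For a small enough box and time, the integrand has a fixed sign and is bounded away from zero. Again $\tau_k\to0$, a contradiction. If (T4) fails, the integrand is $e^k_{i+1}$. On $\{\tau_k\ge\eta\}$, the supremum of $|e^k_{i+1}|$ is at most its modulus of continuity at scale $\eta$ plus $2/\eta$ times the uniform norm of the integral in~\eqref{eq:outdrift}. Let $k\to\infty$ and then $\eta\to0$. Tightness gives $e^k_{i+1}\to0$ u.p., which completes the induction.

If (T1) holds at step $i$, then $h_i=\Theta(h_0,\dots,h_{i-1})$ near $\bar x$ for a smooth $\Theta$, because the earlier gradients are independent. By the induction, $y_R$ solves $y^{(i)}=\Theta(y,\dots,y^{(i-1)})$ near $t=0$ with initial data $h_j(\bar x)$. This determines its germ.

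\emph{Sufficiency.} Let the procedure stop at step $i$, and let $w(x)$ be the least-norm element of $\Uset_i(x)$. Any input in $\Uset_i(x)$ gives $dh_j=h_{j+1}dt$ for $j<i$. In case (T1), the feedback $w(x)$ therefore produces the germ just found, up to a positive stopping time.

In case (T2), $h_0,\dots,h_{r-2}$ are functions of $z$, and we can choose a normal box with $v_1=h_{r-1}$. Consider
\begin{equation}
\label{eq:target}
dV_1=y_R^{(r)}dt,\qquad dV_j=0\ \ (j>1),\qquad dZ=B(X,w(X))dt+S(X,w(X))d\W,
\end{equation}
stopped inside the box. This is a generalised trajectory, and It\^o's formula gives $h(X_t)=y_R(t)$. By Theorem~\ref{thm:main} it is attainable. The approximating trajectories, stopped also when their distance from $X$ reaches one, satisfy Definition~\ref{def:trackable}.

In case (T4), a nonconstant polynomial of degree at most two takes each value interior to its range at a non-critical point. Indeed, if such a value is taken at a critical point, then the quadratic part is indefinite, and one can move from that point along an isotropic vector outside its kernel. The implicit function theorem gives a smooth $u(t,x)\in\Uset_r(x)$ with $\Gen^{u(t,x)}h_{r-1}(x)=y_R^{(r)}(t)$ near $(0,\bar x)$. This feedback tracks $y_R$ exactly, up to a positive stopping time.
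\end{proof}

For $p=d=1$, the stochastic relative degree of \cite{MS2022} can be described as follows. With $h_{i+1}=\Gen^0h_i$, it equals $r$ if $dh_i=h_{i+1}dt$ near $\bar x$ for every input and every $i\le r-2$, and $u$ appears in $dh_{r-1}$ at $\bar x$.

\begin{corollary}
\label{cor:siso}
Let $p=d=1$ and let $\bar x$ be output-regular. If $m\equiv0$ near $\bar x$, the system has causal relative degree $r$ if and only if it has stochastic relative degree $r$. If $m(\bar x)\ne0$, it has causal relative degree $r$ if and only if it has stochastic relative degree $r$ and $\partial_xh_{r-1}\,l=\partial_xh_{r-1}\,m=0$ near $\bar x$.
\end{corollary}
\begin{proof}
If the stochastic relative degree is $r$, then (T1) cannot hold at a step $i<r$. Otherwise $h_{r-1}$ would be a function of $h_0,\dots,h_{i-1}$, and $u$ would not appear in its differential. If $m\equiv0$, then $\Delta^*=\operatorname{span}\{g\}$. Condition (T2) says that $u$ appears in $dh_i$. When it fails, (T3) says that the noise appears, and (T4) cannot hold. If $m(\bar x)\ne0$, then $\Delta^*=\{0\}$ by Remark~\ref{rem:extremes}. So (T2) cannot hold, and (T4) at step $r-1$ requires $\Uset_r=\R$. The latter means that none of $dh_0,\dots,dh_{r-1}$ contains noise.
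\end{proof}

Thus, in the sense of Definition~\ref{def:trackable}, the obstacle described in \cite[Section V-C]{MS2022} belongs to the system. At an output-regular point, if the only input enters the diffusion and the noise appears in the $r$-th derivative of the output, at most one germ can be tracked by any causal controller.

In case (T2), which includes the systems controlled in \cite{MS2022}, a single causal controller gives exponential tracking until the state leaves the region considered.

\begin{theorem}
\label{thm:exponential}
Let $\bar x$ be output-regular, and let the procedure stop at (T2) in step $r-1$. There is a neighbourhood $U$ of $\bar x$ and, for each $\alpha>0$, a constant $C_\alpha$ with the following property. Let $F\subset U$ be compact, $x_0\in F$, $\epsilon>0$ and $y_R$ smooth. Set $\theta_t=(h_j(x_t)-y_R^{(j)}(t))_{0\le j<r}$ and $\tau_F=\inf\{t:x_t\notin F\}$. Then some piecewise constant control, depending only on the past of the state, gives almost surely
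\[
|\theta_t|\le C_\alpha(|\theta_0|+\epsilon)e^{-\alpha t}\qquad\text{for all finite }t\le\tau_F .
\]
\end{theorem}
\begin{proof}
Let $U$ be the box used in~\eqref{eq:target}. Choose a companion matrix $H$ of order $r$, with last row $H_r$, and $P\succ0$ such that $H^\top P+PH\preceq-2\alpha P$. Regard $\theta$ as a function of $(t,x)$, and set
\[
G=\{(t,x):\ x\in U,\ e^{2\alpha t}\theta^\top P\theta<\theta_0^\top P\theta_0+\epsilon^2\}.
\]
Replace the first equation of~\eqref{eq:target} by $dV_1=(y_R^{(r)}+H_r\theta)dt$. The resulting generalised trajectory satisfies $\dot\theta=H\theta$. Start it from $(s,x)\in G$ with $x\in F$, and stop it at time $s+2$ or at the boundary of a compact neighbourhood of $F$ in $U$. Its graph stays in $G$, and it is attainable by Theorem~\ref{thm:main}. Hence the hypothesis of part 2) of Lemma~\ref{lem:feedback} holds, and the estimate follows from the definition of $G$.
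\end{proof}

\section{Illustrative Examples}
\label{sec:examples}
\subsection{Radial inputs cancel angular noise}
Identify $\R^2\setminus\{0\}$ with $\mathbb C\setminus\{0\}$ and consider the bilinear system
\[
dx_t=x_tu_1\,dt+x_t(u_2+\mathrm i)\,d\W_t,\qquad u_1,u_2\in\R .
\]
All the input vector fields are radial, and so are their Lie brackets. The uncontrolled noise is angular. With $\log x=v+\mathrm iz$ locally, It\^o's formula gives
\[
dv=\Big(u_1+\frac{1-u_2^2}{2}\Big)dt+u_2\,d\W,\qquad dz=-u_2\,dt+d\W .
\]
No value of the input removes $d\W$ from the second equation. Neither does an idealistic feedback of the white noise through $u_1$. For $\Delta_0$ we have $K=N=\{u_2=0\}$, so $\Delta_1$ is radial. For $\Delta_1$ we have $S_1=0$ and $Q=0$, so $N=\R^2$. Since $\partial_{u_2}B=-1$, we obtain $\Delta_2=\R^2$. By Theorem~\ref{thm:tube}, a causal state feedback keeps the state, with probability one, in any tube in the punctured plane in which it starts.

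\subsection{The sign of the curvature decides}
Let $\varphi(x_1,x_2)$ be smooth and consider, with inputs $u',u''\in\R^2$,
\[
dx_t=\begin{bmatrix}I_2\\ \partial\varphi\end{bmatrix}(u'dt+u''d\W_t)+\begin{bmatrix}0\\0\\1\end{bmatrix}d\W_t .
\]
All the input vector fields are tangent to the level surfaces of $z=x_3-\varphi(x_1,x_2)$. These surfaces are the leaves of $\Delta_1$, and
\[
dz=-\tfrac12(u'')^\top\partial^2\varphi\,u''\,dt+d\W .
\]
The normal drift produced by tangential noise is the effect behind the stochastic representation of curvature flows \cite{SonerTouzi2003}.

Where $\det\partial^2\varphi<0$, the leaves have negative Gaussian curvature. The matrix $M=((\partial^2\varphi)^2)^{-1/2}$ is positive definite and satisfies $\tr(\partial^2\varphi\,M)=0$. Hence $N=\R^4$ and $\Delta^*=\R^3$. Every continuous adapted process in this region is attainable.

Where $\partial^2\varphi\succ0$, we have $N=\{u''=0\}$ and $\Delta^*=\Delta_1$. By Theorem~\ref{thm:main}, a continuous adapted process in this region is attainable if and only if $Z-\W$ is nonincreasing. In the limit the controller can reflect $z$ at an upper barrier, but it cannot make the motion deterministic.

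\section{Conclusions}
\label{sec:conclusions}
We have characterised the uniform-in-probability limits of causally controlled trajectories of a smooth input-affine It\^o system on its open dense set of regular points. Passing to the limit adds exactly two things to the system: free motion along the cancellable distribution, and a one-sided singular term transverse to it. From this description we have derived a matching condition for noise cancellation, feedback laws with almost sure guarantees, and a local classification of scalar output tracking. Non-regular points, the classification for vector outputs, and the control effort needed for a given accuracy remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Stability in probability}
The following is a standard form of the stochastic Gronwall argument.

\begin{lemma}
\label{lem:gronwall}
On $[\rho,\tau_k]$ let $D^k=R^k+\int_\rho b^kdt+\int_\rho s^kd\W$, where $R^k$ is continuous and adapted, $|b^k|\le a^k|D^k|$ and $|s^k|^2\le a^k|D^k|^2$ for a progressively measurable $a^k\ge0$. If $R^k\to0$ u.p.\ and $\int_\rho^{\tau_k}a^kdt$ is bounded in probability, then $D^k\to0$ u.p.

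In particular, let the trajectory $x$ of a control $u$ exist on $[\rho,\tau]$. If $x^k_\rho\to x_\rho$ and $\int_\rho^\tau|u^k-u|^2dt\to0$ in probability, then the trajectories $x^k$ of $u^k$ converge to $x$ u.p.
\end{lemma}
\begin{proof}
Stop when $|R^k|\ge\delta$ or $\int a^kdt\ge C$, and let $H=D^k-R^k$. The drift of $|H|^2+\delta^2$ is at most $5a^k(|H|^2+\delta^2)$. Therefore $e^{-5\int a^kdt}(|H|^2+\delta^2)$ is a nonnegative supermartingale, and the stopped process satisfies $\Prob(\sup|H|\ge\epsilon)\le e^{5C}\delta^2/\epsilon^2$. Let $k\to\infty$, then $\delta\to0$, then $C\to\infty$. For the second claim, apply the first to $x^k-x$, stopped when its norm reaches one. Here $a^k=C(x_t)(1+|u_t|^2)$ for a suitable continuous function $C(\cdot)$.
\end{proof}

\subsection{Generic smoothness}
\begin{lemma}
\label{lem:generic}
Let $\Psi:\R^a\to\R^b$ be semialgebraic, and let $\zeta:O\to\R^a$ be smooth on an open set $O$. Then $\Psi\circ\zeta$ is smooth on an open dense subset of $O$.
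\end{lemma}
\begin{proof}
There is a finite partition of $\R^a$ into smooth embedded submanifolds on each of which $\Psi$ is smooth \cite{BCR1998}. Their preimages under $\zeta$ are locally closed, so they have nowhere dense boundaries. The union of their interiors is therefore dense, and $\Psi\circ\zeta$ is smooth on each interior.
\end{proof}

\subsection{Implementation by state feedback}
\begin{lemma}
\label{lem:feedback}
Let $G$ be relatively open in $\R_{\ge0}\times\R^n$.
\begin{enumerate}
\item Suppose that, from a given initial state, some control keeps $(t,x_t)$ in $G$ on $[0,T]$ with probability greater than $p_0$. Then so does a feedback $u_t=k_i(x_{t_i})$, $t\in[t_i,t_{i+1})$, on a uniform grid, with Borel maps $k_i$ taking finitely many values.
\item Let $F\subset\R^n$ be closed. Say that a trajectory started at time $s$ \emph{succeeds} if $(t,x_t)\in G$ on some interval $[s,s']$ with $s'>s+1$ or $x_{s'}\notin F$. Suppose that from every $(s,x)\in G$ with $x\in F$ some control succeeds with probability greater than $1/2$. Then from every such point there is a piecewise constant control, depending only on the past of the state, under which almost surely $(t,x_t)\in G$ for all finite $t$ with $s\le t\le\tau_F=\inf\{t\ge s:x_t\notin F\}$. Almost surely it switches finitely often in bounded time.
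\end{enumerate}
\end{lemma}
\begin{proof}
1) Adapted step controls, on uniform grids and with finitely many values, are dense for convergence in $L^2(0,T)$ in probability. The event considered is open. By Lemma~\ref{lem:gronwall}, one such control gives it probability greater than $p_0$. Fix its grid and its set of values. Maximising the probability of the event is then a finite-horizon Markov decision problem with finitely many actions. Backward induction gives an optimal control that is a Borel function of the step index and of the current sample.

2) Fix $(s,x)\in G$ with $x\in F$. By exhaustion, success has probability greater than $1/2$ also when $G$ is replaced by a suitable open set $G'$ with compact closure in $G$. Success is an open event, so we may use a step control as above. By continuous dependence, the same control, shifted in time, works from a neighbourhood of $(s,x)$.

Define a \emph{trial} to end after one unit of time, at $\tau_F$, or at the exit from $G'$, whichever comes first. It is \emph{won} if it ends inside $G'$. Success implies winning. Backward induction, with the starting time as a parameter, gives a Borel sampled-data feedback that wins with probability greater than $1/2$ from every point of the neighbourhood. Countably many such neighbourhoods cover all starting points, so a trial can be assigned to each point in a Borel way.

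Run trials one after another until $\tau_F$, and apply the zero control afterwards. Every trial, won or lost, stays in the corresponding compact set $\overline{G'}\subset G$. Each is won with conditional probability greater than $1/2$. By the conditional Borel--Cantelli lemma, almost surely either $\tau_F$ is reached after finitely many trials, or infinitely many trials are won. In the second case infinitely many trials last one unit of time, so the starting times tend to infinity.
\end{proof}

\end{document}
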